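# The multivariate extremal index function of rounded data: a zero–one law

Claude

*Autonomous unpublished manuscript*

We ask what can be learned about the multivariate extremal index function of a stationary sequence whose components are rounded to integers. Suppose that the margins lie in max-domains of attraction, with scaling constants $a_{n,i}$. For almost all locations and scales of the margins, we show that the function is identifiable if and only if $\sum_n n^{-1}\prod_i\min(1,a_{n,i})=\infty$. With normal margins, for instance, the extremal dependence of pairs can be recovered and that of triples cannot. Under summable strong mixing and a polynomial bias bound, a rank-based estimator is uniformly consistent whenever the series diverges. For Weibull-type margins with a common shape, we determine the pointwise minimax rate, in measure over locations and scales. It is logarithmic or doubly logarithmic under every finite degree of smoothness. Exact identifiability criteria are given for geometric tails and Poisson margins. The results also hold for the stable tail dependence function.

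## 1. Introduction

Water levels, temperatures and price changes are recorded in multiples of a fixed unit, and many series in insurance and epidemiology are counts. Extreme value methods usually treat the resulting ties as a minor nuisance. For a single series with an unbounded tail this is reasonable, because the extremal index is one number that can be read off at any high threshold. For several series the index is a function of the relative rarity of the thresholds, and rounding dictates which thresholds are available. This paper determines when the function survives rounding and how accurately it can then be estimated.

Let $(\boldsymbol X_t)$ be a strictly stationary sequence in $\mathbb R^d$, $d\ge2$, with continuous margins $F_1,\dots,F_d$. Put $\bar F_i=1-F_i$ and $U_{t,i}=\bar F_i(X_{t,i})$. For $r\ge1$ and $\boldsymbol\sigma\in[0,\infty)^d$, define

$$
H_r(\boldsymbol\sigma)=P(U_{t,i}\ge\sigma_i/r\text{ for all }1\le t\le r,\ 1\le i\le d),\qquad
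\tilde\ell_r(\boldsymbol\sigma)=rP(U_{1,i}<\sigma_i/r\text{ for some }i).
$$

The sequence has a *multivariate extremal index function* [19] if

$$
H_r\to e^{-\ell}\quad\text{and}\quad\tilde\ell_r\to\tilde\ell\qquad\text{pointwise},\tag{1.1}
$$

where $\ell$ and $\tilde\ell$ are finite and homogeneous of degree one. That function is $\theta=\ell/\tilde\ell$, and $\tilde\ell$ is the stable tail dependence function. We observe only

$$
Y_{t,i}=\lceil X_{t,i}\rceil,\qquad t=1,\dots,n,\quad i=1,\dots,d.
$$

Other units and rounding conventions amount to changes of location and scale.

Robert [20] constructed rank-based blocks estimators of $\theta$ and proved that they are asymptotically normal. His theory allows ties. Applied to $(\boldsymbol Y_t)$, however, it requires

$$
\bar F_i(x)/\bar F_i(x-1)\to1\qquad\text{as the integer }x\to\infty.\tag{1.2}
$$

This fails for exponential, gamma, Gumbel and normal margins, however fine the unit. It also fails for geometric and Poisson counts.

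Later work gave bounds on $\theta$ [12, 14] and refined the asymptotic theory for extremal indices, block maxima and tail dependence functions [2, 4, 5, 6]. Optimal rates for $\tilde\ell$ go back to [11]. This statistical theory is developed for continuous margins. For discrete margins, the oscillation of maxima has been studied since Anderson [1]; see [9, 13, 16, 17, 18] for dependent sequences, joint extremes and modelling. It is also well known that a discrete law determines its copula only on the product of the ranges of the margins [15]. This last fact does not settle our question, because homogeneity allows information from infinitely many levels to be combined. We know of no earlier criterion for when that information suffices.

Our main result is such a criterion. Suppose that each margin is in a max-domain of attraction, with scaling constants $a_{n,i}$. For almost all locations and scales of the margins, the restriction of $\theta$ to a set $S$ of at least two components is identifiable if and only if

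$$
\sum_{n}\frac1n\prod_{i\in S}\min(1,a_{n,i})=\infty.\tag{1.3}
$$

Under mixing and bias conditions, divergence yields a uniformly consistent estimator that does not use the margins. Convergence means that no value of $\theta$ involving all the components in $S$ is identifiable. This remains true for 1-dependent sequences whose stationary distribution is known. The normal law has $a_n=(2\ln n)^{-1/2}$, so it satisfies (1.3) for two components and fails it for three.

We also find the pointwise minimax rate for Weibull-type margins, for all but an arbitrarily small proportion of locations and scales. It is $(\ln n)^{-1/(d-1)}$ for exponential-type margins and $1/\ln\ln n$ for two normal margins. It is still a power of $\ln n$ for stretched exponential margins, although these satisfy (1.2). For counts we give criteria with no exceptional set of parameters.

Section 2 describes the directions that rounded data can reach, and Section 3 defines the estimators. The conditions and theorems are stated in Section 4 and proved in Sections 5 and 6. Section 7 discusses their scope. The proofs for counts are in Appendix A.

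## 2. The multivariate extremal index under rounding

Write $|\cdot|$ for the sum norm and $\mathbb S=\{\boldsymbol\tau\in[0,\infty)^d:|\boldsymbol\tau|=1\}$. We call $\boldsymbol\tau\in\mathbb S$ *interior* if all its components are positive. We shall use the following properties.

1. $H_r$ and $\tilde\ell_r$ are 1-Lipschitz, and $1-H_r\le\tilde\ell_r\le|\cdot|$. These are union bounds.
2. Under (1.1), $\ell$ and $\tilde\ell$ are 1-Lipschitz, $\ell\le\tilde\ell$, and $|\boldsymbol\sigma|/d\le\tilde\ell(\boldsymbol\sigma)\le|\boldsymbol\sigma|$. For the statements on $\ell$, use $\ell(\boldsymbol\sigma)=\lim_{c\downarrow0}(1-e^{-\ell(c\boldsymbol\sigma)})/c$.
3. Hence $\theta$ is scale invariant, takes values in $[0,1]$ and is $2d$-Lipschitz on $\mathbb S$.

We shall also use the elementary inequality

$$
\left|\frac{\boldsymbol p}{|\boldsymbol p|}-\frac{\boldsymbol q}{|\boldsymbol q|}\right|\le\frac{2|\boldsymbol p-\boldsymbol q|}{|\boldsymbol q|}.\tag{2.1}
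$$

A *threshold* is a vector $\boldsymbol x\in(\mathbb Z\cup\{\infty\})^d$. For a threshold, the events $\{\boldsymbol X_t\le\boldsymbol x\}$ and $\{\boldsymbol Y_t\le\boldsymbol x\}$ coincide. Put $\boldsymbol p(\boldsymbol x)=(\bar F_i(x_i))_{i\le d}$. These vectors form the set

$$
\mathcal R=\mathcal R_1\times\dots\times\mathcal R_d,\qquad\mathcal R_i=\bar F_i(\mathbb Z)\cup\{0\}.
$$

**Definition 2.1.** *A direction $\boldsymbol\tau\in\mathbb S$ is resolvable if there are nonzero $\boldsymbol p_j\in\mathcal R$ with $\boldsymbol p_j\to\boldsymbol0$ and $\boldsymbol p_j/|\boldsymbol p_j|\to\boldsymbol\tau$.*

**Proposition 2.1.** *Suppose that (1.1) holds. If $\boldsymbol\tau$ is resolvable, then the law of $(\boldsymbol Y_t)$ determines $\theta(\boldsymbol\tau)$ and $\tilde\ell(\boldsymbol\tau)$. If (1.2) holds for every $i$, then every direction is resolvable, and $\theta$ is also the extremal index function of $(\boldsymbol Y_t)$ in the sense of [20].*

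The proof is in Appendix A. To quantify resolvability, fix $\rho\in(0,1]$ and define, for $v\ge0$,

$$
J_{\boldsymbol\tau}(\boldsymbol p)=\left|\frac{\boldsymbol p}{|\boldsymbol p|}-\boldsymbol\tau\right|+|\boldsymbol p|^\rho,\qquad
\Delta(\boldsymbol\tau,v)=1\wedge\inf\{J_{\boldsymbol\tau}(\boldsymbol p):\boldsymbol p\in\mathcal R\setminus\{\boldsymbol0\},\ |\boldsymbol p|\ge v\}.
$$

The function $\Delta$ depends only on the margins of $\boldsymbol Y_1$. It is 1-Lipschitz in $\boldsymbol\tau$, and $\Delta(\boldsymbol\tau,v)\ge v$ for $v\le1$. As $v\downarrow0$ it decreases to $\Delta(\boldsymbol\tau,0)$, which vanishes exactly at the resolvable directions. In particular, these directions form a closed set.

Three families of margins will serve as illustrations. In each of them the dependence structure is left unspecified.

***Example 2.1.*** A distribution is of *Weibull type with shape $\beta>0$* if, for large $x$, it has a continuous hazard rate lying between two positive multiples of $x^{\beta-1}$. The exponential, gamma, logistic and Gumbel laws have $\beta=1$, and the normal law has $\beta=2$. Condition (1.2) holds if and only if $\beta<1$.

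***Example 2.2.*** The margins have *geometric tails* if $P(Y_{1,i}>x)\sim c_ie^{-x/s_i}$ along the integers, with $c_i,s_i>0$. Geometric counts and rounded exponential or Gumbel variables are of this kind.

***Example 2.3.*** The margins are *Poisson* if $Y_{1,i}$ is Poisson distributed with mean $m_i>0$. Here $F_i$ is any continuous distribution function that agrees with the Poisson one on $\mathbb Z$. The ratio in (1.2) tends to zero.

## 3. Defining the estimators

In [20], the block length is fixed first and determines the thresholds. With rounded data, the thresholds available at a prescribed level may point far from the desired direction. We therefore reverse the order. We search over all moderate levels for a threshold with the right direction, and then fit the block length to it.

For a threshold $\boldsymbol x$, let $\hat{\boldsymbol p}(\boldsymbol x)$ have components $n^{-1}\sum_{t\le n}1_{\{Y_{t,i}>x_i\}}$. Split the sample into $\lfloor n/r\rfloor$ consecutive blocks of length $r$, and let $\hat H_r(\boldsymbol x)$ be the proportion of blocks in which every observation is $\le\boldsymbol x$. When $\hat{\boldsymbol p}(\boldsymbol x)\ne\boldsymbol0$, put $r=\lceil1/|\hat{\boldsymbol p}(\boldsymbol x)|\rceil$ and

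$$
\hat\theta_{\boldsymbol x}=1\wedge\frac{-\ln\hat H_r(\boldsymbol x)}{r(1-\hat H_1(\boldsymbol x))},\qquad
\hat{\tilde\ell}_{\boldsymbol x}=\frac{1-\hat H_1(\boldsymbol x)}{|\hat{\boldsymbol p}(\boldsymbol x)|}.
$$

The first ratio is the blocks estimator of [20], evaluated at $\boldsymbol x$.

Let $v_n=n^{-1/(2d+7)}$. For $\boldsymbol\tau\in\mathbb S$, choose $\hat{\boldsymbol x}$ to minimize $J_{\boldsymbol\tau}(\hat{\boldsymbol p}(\boldsymbol x))$ subject to $|\hat{\boldsymbol p}(\boldsymbol x)|\ge v_n/2$. There are finitely many values of $\hat{\boldsymbol p}(\boldsymbol x)$, and ties between them are broken by a fixed rule. Our estimators are

$$
\hat\theta_n(\boldsymbol\tau)=\hat\theta_{\hat{\boldsymbol x}},\qquad\hat{\tilde\ell}_n(\boldsymbol\tau)=\hat{\tilde\ell}_{\hat{\boldsymbol x}}.
$$

They depend on the data only through the ranks, ties included.

## 4. Main results

We work under three conditions, with constants $K$ and $\rho\in(0,1]$.

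***Condition (C1).*** *The sequence $(\boldsymbol X_t)$ has a multivariate extremal index function.*

***Condition (C2).*** *Its strong mixing coefficients satisfy $\sum_{j\ge1}\alpha(j)\le K$.*

***Condition (C3).*** *For all $r\ge1$ and $|\boldsymbol\sigma|\le2$,*

$$
|H_r(\boldsymbol\sigma)-e^{-\ell(\boldsymbol\sigma)}|+|\tilde\ell_r(\boldsymbol\sigma)-\tilde\ell(\boldsymbol\sigma)|\le Kr^{-\rho}.
$$

These conditions involve only $(\boldsymbol U_t)$, so they do not restrict the margins. Let $\mathcal P$ be the class of stationary sequences that satisfy them and have the given margins $F_1,\dots,F_d$. Throughout we assume that $K\ge K_0(d)$, where $K_0(d)\ge1$ is the constant obtained in Lemma 5.2. Define the minimax risk

$$
R_n(\boldsymbol\tau)=\inf_{T_n}\sup_{\mathcal P}\mathbb E|T_n(\boldsymbol Y_1,\dots,\boldsymbol Y_n)-\theta(\boldsymbol\tau)|.
$$

The infimum includes estimators that know the margins. We call $\theta(\boldsymbol\tau)$ *identifiable* if it is determined within $\mathcal P$ by the law of the whole sequence $(\boldsymbol Y_t)$.

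The first theorem reduces the statistical problem to the study of $\Delta$.

**Theorem 4.1.** *Let $F_1,\dots,F_d$ be arbitrary continuous distribution functions.*

*(i) There is $C=C(d,K,\rho)$ such that, for every $n$ and every $T\subset\mathbb S$,*

$$
\sup_{\mathcal P}\mathbb E\sup_{\boldsymbol\tau\in T}|\hat\theta_n(\boldsymbol\tau)-\theta(\boldsymbol\tau)|\le C\sup_{\boldsymbol\tau\in T}\Delta(\boldsymbol\tau,v_n).
$$

*(ii) Let $\boldsymbol\tau\in\mathbb S$ have at least two positive components, the smallest of which is $\tau_*$. There is $c=c(d)>0$ such that, for every $n$,*

$$
R_n(\boldsymbol\tau)\ge c\,\tau_*^3\,\Delta(\boldsymbol\tau,1/n).
$$

*(iii) If such a $\boldsymbol\tau$ is not resolvable, then $\mathcal P$ contains two 1-dependent sequences with the same law of $\boldsymbol X_1$, the same law of $(\boldsymbol Y_t)$, and different values of $\theta(\boldsymbol\tau)$.*

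For such directions, resolvability, identifiability and the existence of a consistent estimator are therefore equivalent.

We now let the margins range over location–scale families,

$$
F_i(x)=G_i\big((x-\mu_i)/s_i\big),\qquad\mu_i\in\mathbb R,\ s_i>0,\tag{4.1}
$$

with $G_i$ fixed and continuous. Equivalently, we vary the origins and units of the measuring instruments.

**Theorem 4.2.** *Suppose that, for each $i$, there are $a_{n,i}>0$ and $b_{n,i}$ such that $G_i^n(a_{n,i}x+b_{n,i})$ converges to a nondegenerate distribution function. For Lebesgue-almost every $(\boldsymbol\mu,\boldsymbol s)$, the following holds for every set $S\subset\{1,\dots,d\}$ with at least two elements.*

*(i) If the series in (1.3) diverges, then*

$$
\sup_{\mathcal P}\mathbb E\sup\{|\hat\theta_n(\boldsymbol\tau)-\theta(\boldsymbol\tau)|:\boldsymbol\tau\in\mathbb S,\ \tau_i=0\text{ for }i\notin S\}\to0.
$$

*(ii) If it converges, then $\theta(\boldsymbol\tau)$ is not identifiable for any $\boldsymbol\tau\in\mathbb S$ that has $\tau_i>0$ for all $i\in S$.*

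***Example 2.1 (continued).*** Weibull-type margins in a domain of attraction have $a_{n,i}\asymp(\ln n)^{1/\beta-1}$. Suppose that they have a common shape $\beta$. If $\beta\le1$, then for almost every $(\boldsymbol\mu,\boldsymbol s)$ the whole function is identifiable, in every dimension. If $\beta>1$, its $m$-variate restrictions are identifiable exactly when

$$
m\le\frac{\beta}{\beta-1}.
$$

The exceptional null set cannot be removed. Take two centred normal margins with rational variances. Along thresholds for which $\boldsymbol p\to\boldsymbol0$ and $\ln(p_1/p_2)$ stays bounded,

$$
\ln(p_1/p_2)=\tfrac12(x_2^2/s_2^2-x_1^2/s_1^2)+o(1).
$$

This quadratic form takes its values in a discrete set, so only countably many directions are resolvable.

***Remark 4.1.*** The loss in case (ii) can be large. Let $d=2$, and suppose that no interior direction is resolvable. Given $L>1$, compactness provides $u\in(0,1)$ such that no $\boldsymbol p\in\mathcal R\cap(0,u)^2$ has $p_1/p_2\in[1/L,L]$.

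Let $\boldsymbol U_1$ put mass $u/(1+L)$ uniformly on each of the two segments joining the origin to $(u,u/L)$ and $(u/L,u)$. Put the remaining mass on the diagonal above $u/L$, in such a way that the margins are uniform. This copula equals $\min(p_1,p_2)$ on $\mathcal R$, so after rounding it cannot be told apart from complete dependence. Yet its tail dependence coefficient is $2/(1+L)$, which is arbitrarily small.

We turn to rates, and allow for smoothness. Let $\mathcal P_1=\mathcal P$. For an integer $k\ge2$, let $\mathcal P_k$ be the subclass in which $\ell$ and $\tilde\ell$ are $C^k$ on $(0,\infty)^d$, with all partial derivatives of order at most $k$ bounded by $K$ at interior points of $\mathbb S$. Let $R_{n,k}(\boldsymbol\tau)$ be the minimax risk over $\mathcal P_k$.

Only the fractional parts of the $\mu_i$ affect $\mathcal R$. It is therefore enough to consider the boxes

$$
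\mathcal B=\{(\boldsymbol\mu,\boldsymbol s):\boldsymbol\mu\in[0,1]^d,\ \boldsymbol s\in[B,2B]^d\},\qquad B>0.
$$

We write $\mathbb P$ for the uniform distribution on $\mathcal B$.

**Theorem 4.3.** *Let the $G_i$ be of Weibull type with a common shape $\beta\le d/(d-1)$, and put*

$$
\varepsilon_n=\begin{cases}(\ln n)^{\,1-d/((d-1)\beta)},&\beta<d/(d-1),\\[2pt](\ln\ln n)^{-1/(d-1)},&\beta=d/(d-1).\end{cases}
$$

*Fix an interior $\boldsymbol\tau$, an integer $k\ge1$, a box $\mathcal B$ and $\eta>0$. There is $C$ such that, for every sufficiently large $n$,*

$$
C^{-1}\varepsilon_n^k\le R_{n,k}(\boldsymbol\tau)\le C\varepsilon_n^k
$$

*outside a set of parameters, depending on $n$, of $\mathbb P$-measure at most $\eta$. For $k=1$, the upper bound is attained by $\hat\theta_n$.*

For Examples 2.2 and 2.3, every parameter value can be decided.

**Theorem 4.4.** *(i) With geometric tails, $\theta$ is identifiable on all of $\mathbb S$ if and only if $s_1,\dots,s_d$ are linearly independent over $\mathbb Q$.*

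*(ii) With geometric tails, the minimax risk over $\mathcal P$ for the supremum norm on $\mathbb S$ is at least $c(\ln n)^{-1/(d-1)}$ for large $n$, for some $c>0$. The estimator $\hat\theta_n$ attains this order if $P(Y_{1,i}>x)=c_ie^{-x/s_i}(1+O(1/x))$ and*

$$
\inf_{\boldsymbol h\in\mathbb Z^d\setminus\{\boldsymbol0\}}|\boldsymbol h|^{d-1}|\boldsymbol h\cdot\boldsymbol s|>0.\tag{4.2}
$$

*(iii) With Poisson margins, $\theta$ is identifiable on all of $\mathbb S$ if and only if $m_1,\dots,m_d$ are pairwise distinct.*

*In the identifiable cases of (i) and (iii), $\hat\theta_n$ is consistent uniformly over $\mathbb S$ and $\mathcal P$.*

Condition (4.2) holds, for instance, when $s_i=2^{i/d}$, because a nonzero algebraic integer has norm at least one in absolute value.

***Remark 4.2.*** Theorems 4.1–4.4 remain true with $\tilde\ell$ and $\hat{\tilde\ell}_n$ in place of $\theta$ and $\hat\theta_n$. The lower bounds then hold already for independent observations. The only change is in Theorem 4.1(iii), where the two laws of $\boldsymbol X_1$ are of course different. The proofs below cover both functions.

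## 5. Intermediate results and proof of Theorem 4.1

The letters $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 5.1.** *Suppose that (C1)–(C3) hold and that $n\ge n_0(d)$. There is an event $\Omega_n$ with $P(\Omega_n^c)\le Cv_n$ on which the following holds. For every threshold $\boldsymbol x$ such that $\hat{\boldsymbol p}=\hat{\boldsymbol p}(\boldsymbol x)$ has $|\hat{\boldsymbol p}|\ge v_n/2$,*

$$
|\hat\theta_{\boldsymbol x}-\theta(\hat{\boldsymbol p})|+\big|\hat{\tilde\ell}_{\boldsymbol x}-\tilde\ell(\hat{\boldsymbol p}/|\hat{\boldsymbol p}|)\big|\le C|\hat{\boldsymbol p}|^\rho.\tag{5.1}
$$

*Moreover, for every $\boldsymbol\tau\in\mathbb S$,*

$$
J_{\boldsymbol\tau}(\hat{\boldsymbol p}(\hat{\boldsymbol x}))\le(2d+2)\,\Delta(\boldsymbol\tau,v_n).\tag{5.2}
$$

*Here $C=C(d,K,\rho)$. Inequality (5.2) also holds when $J$, $\Delta$ and $\hat{\boldsymbol x}$ are all defined with any other exponent in $(0,1]$.*

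**Proof.** Write $v=v_n$. Extend $\hat H_r$ to all of $[-\infty,\infty]^d$ as the empirical distribution function of the componentwise block maxima of $(\boldsymbol X_t)$. Let $\Omega_n$ be the event

$$
\sup_{\boldsymbol x}|\hat H_r(\boldsymbol x)-\mathbb E\hat H_r(\boldsymbol x)|\le v^2\qquad\text{for all }r\le3/v.
$$

The block maxima have continuous margins. For each $r$, their marginal quantiles therefore give a grid of at most $Cv^{-2d}$ points with the following property: every $\boldsymbol x$ lies between two grid points at which the values of $\mathbb E\hat H_r$ differ by at most $v^2/2$. By (C2),

$$
\operatorname{Var}\hat H_r(\boldsymbol x)\le\frac{1+2K}{\lfloor n/r\rfloor}\le\frac{C}{nv}.
$$

Monotonicity and Chebyshev's inequality give

$$
P(\Omega_n^c)\le Cv^{-1}v^{-2d}v^{-4}(nv)^{-1}=Cv.
$$

On $\Omega_n$ we have $|\hat{\boldsymbol p}(\boldsymbol x)-\boldsymbol p(\boldsymbol x)|\le dv^2$ for every threshold.

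The left side of (5.1) is at most 2, so we may assume that $|\hat{\boldsymbol p}|^\rho$ is smaller than a suitable constant. Then $r\le3/v$, $1\le r|\hat{\boldsymbol p}|\le3/2$ and $|r\boldsymbol p(\boldsymbol x)-r\hat{\boldsymbol p}|\le3dv\le1/2$. Moreover,

$$
\mathbb E\hat H_r(\boldsymbol x)=H_r(r\boldsymbol p(\boldsymbol x)),\qquad r(1-\mathbb E\hat H_1(\boldsymbol x))=\tilde\ell_r(r\boldsymbol p(\boldsymbol x)).
$$

Since $r^{-\rho}+v\le3|\hat{\boldsymbol p}|^\rho$, Condition (C3) and Property 2 yield

$$
\hat H_r(\boldsymbol x)=e^{-\ell(r\hat{\boldsymbol p})}+O(|\hat{\boldsymbol p}|^\rho),\qquad
r(1-\hat H_1(\boldsymbol x))=\tilde\ell(r\hat{\boldsymbol p})+O(|\hat{\boldsymbol p}|^\rho).
$$

The two main terms are at least $e^{-2}$ and $1/d$, respectively. This proves (5.1).

If $\Delta(\boldsymbol\tau,v)=1$, then (5.2) follows from $J_{\boldsymbol\tau}\le2+d$. Otherwise, consider any threshold with $|\boldsymbol p(\boldsymbol x)|\ge v$. It satisfies $|\boldsymbol p(\boldsymbol x)|/2\le|\hat{\boldsymbol p}(\boldsymbol x)|\le2|\boldsymbol p(\boldsymbol x)|$, so it takes part in the minimization. By (2.1),

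$$
J_{\boldsymbol\tau}(\hat{\boldsymbol p}(\boldsymbol x))\le2J_{\boldsymbol\tau}(\boldsymbol p(\boldsymbol x))+2dv\le(2d+2)J_{\boldsymbol\tau}(\boldsymbol p(\boldsymbol x)).
$$

Taking the infimum proves (5.2). □

The lower bounds rest on a classical fact, familiar from Bernstein's example of pairwise independence. If at least two fair coins are conditioned on the parity of their sum, then every proper subfamily remains independent and fair. We hide such a parity in the tail, in such a way that rounding erases at least one coin.

**Lemma 5.2.** *Let $\boldsymbol\tau\in\mathbb S$ have at least two positive components, let $v\in[0,1]$, and suppose that $\Delta=\Delta(\boldsymbol\tau,v)>0$. Then $\mathcal P$ contains two 1-dependent sequences with the same law of $\boldsymbol X_1$ such that*

*(a) their values of $\theta(\boldsymbol\tau)$ differ by at least $c(d)\tau_*^3\Delta$;*

*(b) for every $n$, their laws of $(\boldsymbol Y_1,\dots,\boldsymbol Y_n)$ are at total variation distance at most $3nv/8$.*

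*If $\boldsymbol\tau$ is interior and $k\ge2$, there are two such sequences in $\mathcal P_k$, with the bound in (a) replaced by $c(d,k,\tau_*)\Delta^k$.*

**Proof.** *Step 1: two copulas.* Let $S=\{i:\tau_i>0\}$ have $m$ elements. Choose $u$, $\epsilon$ and $w$ with

$$
(2u)^\rho=\Delta/2,\qquad\epsilon=\tau_*\Delta/8,\qquad0<w\le\tau_*^2/4.
$$

Because $\rho\le1$, we have

$$
\epsilon\le(u\tau_*/2)^\rho.\tag{5.3}
$$

Let $\Gamma$ be uniform on $(0,1/2)$. We define two laws of $\boldsymbol\kappa\in\{0,1\}^S$ given $\Gamma$, indexed by a sign. If $\Gamma>u$, then $\boldsymbol\kappa$ is uniform. If $\Gamma\le u$, it is uniform on the vectors with even sum for the sign $+$, and on those with odd sum for the sign $-$.

Put $\xi_i=(\kappa_i+\zeta_i)/2$. Here the $\zeta_i$ are independent of each other and of $(\Gamma,\boldsymbol\kappa)$, with a fixed $C^\infty$ density compactly supported in $(0,1)$. Let $\nu_\pm$ be the law of the vector with components

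$$
\Gamma\tau_i(1+\epsilon\xi_i),\qquad i\in S,
$$

and with independent uniform components on $(1/2,1)$ for $i\notin S$.

Since $m\ge2$, each single $\xi_i$ is independent of $\Gamma$ and has the same law for both signs. The marginal densities $f_i$ of $\nu_\pm$ therefore do not depend on the sign. They are bounded by $2/\tau_*$ and constant on $(0,\tau_*/2)$. Let $\nu_0$ be the product law on $(0,1)^d$ with marginal densities $(1-wf_i)/(1-w)$. Then

$$
\pi_\pm=w\nu_\pm+(1-w)\nu_0
$$

has uniform margins.

*Step 2: their tail dependence functions.* Let $P_\pm$ and $\mathbb E_\pm$ refer to the law of $\boldsymbol\xi$ given $\Gamma\le u$. Define

$$
\Psi_\pm(\boldsymbol\sigma)=\mathbb E_\pm\max_{i\in S}\frac{\sigma_i}{\tau_i(1+\epsilon\xi_i)},\qquad
\ell_\pm(\boldsymbol\sigma)=2w\Psi_\pm(\boldsymbol\sigma)+\sum_{i=1}^d(1-wf_i(0+))\sigma_i.
$$

Let $E=\{\boldsymbol z:z_i<\sigma_i/r\text{ for some }i\}$. We claim that

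$$
|r\pi_\pm(E)-\ell_\pm(\boldsymbol\sigma)|\le C(d)r^{-\rho},\qquad|\boldsymbol\sigma|\le2.\tag{5.4}
$$

We may assume that $r\ge4$. Bonferroni's inequalities give

$$
r(1-w)\nu_0(E)=\sum_ir\int_0^{\sigma_i/r}(1-wf_i)+O(1/r).
$$

If $r<4/\tau_*$, then every term that carries a factor $w$, in $r\pi_\pm(E)$ or in $\ell_\pm(\boldsymbol\sigma)$, is at most $4w/\tau_*\le\tau_*<4/r$. This proves (5.4) in that case.

Suppose that $r\ge4/\tau_*$. The last sum then equals the linear part of $\ell_\pm(\boldsymbol\sigma)$. Put $M=\max_{i\in S}\sigma_i/(r\tau_i)\le1/2$. If $M\le u$, then $\nu_\pm(E)=2\Psi_\pm(\boldsymbol\sigma)/r$ exactly. If $M>u$, both quantities lie in $[2M/(1+\epsilon),2M]$, so the resulting error in (5.4) is at most $2rwM\epsilon\le\epsilon$. In this case $u<2/(r\tau_*)$, and (5.3) gives $\epsilon\le r^{-\rho}$. This proves (5.4). The same calculation shows that $r\pi_\pm(E)\to\ell_\pm(\boldsymbol\sigma)$ for every $\boldsymbol\sigma$.

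Summing over the parities gives

$$
P_+\big(\min_{i\in S}\xi_i>y\big)-P_-\big(\min_{i\in S}\xi_i>y\big)=2^{1-m}\big\{P(\zeta>2y)-P(\zeta>2y-1)\big\}^m,
$$

where $\zeta$ has the law of the $\zeta_i$. The right side has constant sign and is not identically zero. Since

$$
\Psi_\pm(\boldsymbol\tau)=1-\int_0^1\frac{\epsilon}{(1+\epsilon y)^2}P_\pm\big(\min_{i\in S}\xi_i>y\big)\,dy,
$$

we obtain

$$
|\ell_+(\boldsymbol\tau)-\ell_-(\boldsymbol\tau)|\ge c(d)w\epsilon.\tag{5.5}
$$

*Step 3: the effect of rounding.* Given a vector $\boldsymbol U$, set $X_i=F_i^{\leftarrow}(1-U_i)$. Then $\lceil X_i\rceil$ is determined by the indicators $1_{\{U_i<p\}}$, $p\in\mathcal R_i$.

Let $\gamma>0$ satisfy $v\le\gamma\le u$. Suppose that, for every $i\in S$, the interval $[\gamma\tau_i,\gamma\tau_i(1+\epsilon)]$ contains some $p_i\in\mathcal R_i$. Put $p_i=0$ for $i\notin S$. Then $v\le|\boldsymbol p|\le2u$, and (2.1) gives

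$$
J_{\boldsymbol\tau}(\boldsymbol p)\le2\epsilon+(2u)^\rho<\Delta.
$$

This contradicts the definition of $\Delta$, so one of the intervals misses $\mathcal R_i$. Given $\Gamma=\gamma$, the rounded vector then does not depend on the corresponding $\xi_i$, and its conditional law is the same for both signs. For $\gamma>u$ the conditional laws agree by construction. Hence the rounded images of $\pi_+$ and $\pi_-$ are at total variation distance at most

$$
wP(\Gamma<v)\le2wv\le v/8.\tag{5.6}
$$

Independent sampling from $\pi_+$ and $\pi_-$ already gives the lower bounds for $\tilde\ell$ in Remark 4.2.

*Step 4: two stationary sequences.* Let $(\boldsymbol V_t)$ and $(\boldsymbol V'_t)$ be independent i.i.d. sequences with laws $\pi_+$ and $\pi_-$. Independently for each $t$, let $\boldsymbol U_t$ equal $\boldsymbol V_t$, $\boldsymbol V_{t-1}$ or $\boldsymbol V'_t$ with probabilities $1/4$, $1/4$ and $1/2$. This defines the first sequence. The second is obtained by exchanging $\pi_+$ and $\pi_-$. Both are 1-dependent, with stationary law $(\pi_++\pi_-)/2$. A sample of size $n$ involves $2n+1\le3n$ of the underlying vectors, so (b) follows from (5.6).

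Let $N$ and $N'$ be the numbers of distinct vectors $\boldsymbol V_t$ and $\boldsymbol V'_t$ used in $r$ consecutive observations. Then $\mathbb EN=7r/16+O(1)$ and $\mathbb EN'=r/2$, and both variances are $O(r)$. For the first sequence and $|\boldsymbol\sigma|\le2$,

$$
H_r(\boldsymbol\sigma)=\mathbb E\big[(1-\pi_+(E))^N(1-\pi_-(E))^{N'}\big]=\mathbb Ee^{-Z}+O(1/r),
$$

where $Z=N\pi_+(E)+N'\pi_-(E)$ and we used $\pi_\pm(E)\le2/r$. Also

$$
|\mathbb Ee^{-Z}-e^{-\mathbb EZ}|\le\operatorname{Var}(Z)/2=O(1/r).
$$

Together with (5.4), this gives (C1)–(C3) for $K\ge K_0(d)$, with

$$
\ell=\tfrac7{16}\ell_++\tfrac12\ell_-,\qquad\tilde\ell=\tfrac12\ell_++\tfrac12\ell_-.
$$

The signs are exchanged for the second sequence. Since $\tilde\ell(\boldsymbol\tau)\le1$, the two values of $\theta(\boldsymbol\tau)$ differ by at least $|\ell_+(\boldsymbol\tau)-\ell_-(\boldsymbol\tau)|/16$. Taking $w=\tau_*^2/4$ in (5.5) proves (a).

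*Step 5: smoothness.* Let $\boldsymbol\tau$ be interior, and let $\Xi_\pm$ be the joint survival function of $\boldsymbol\xi$ under $P_\pm$. It is $C^\infty$ with bounded derivatives, and

$$
\Psi_\pm(\boldsymbol\sigma)=\int_0^\infty\left[1-\Xi_\pm\left(\Big(\frac{\sigma_i/(\gamma\tau_i)-1}{\epsilon}\Big)_{i\le d}\right)\right]d\gamma.
$$

For $\boldsymbol\sigma\in\mathbb S$, put $M'=\max_i\sigma_i/\tau_i\in[1,1/\tau_*]$. The integrand is locally constant in $\boldsymbol\sigma$ unless $\gamma\in[M'/(1+\epsilon),M']$. The derivatives of $\Psi_\pm$ of order $j\ge1$ are therefore $O(\epsilon^{1-j})$ on $\mathbb S$. Take $w=c\epsilon^{k-1}$, with $c=c(d,k,\tau_*)$ small. Both sequences then belong to $\mathcal P_k$, and (5.5) gives the last assertion. □

**Proof of Theorem 4.1.** On $\Omega_n$, Lemma 5.1 and Property 3 give, simultaneously for all $\boldsymbol\tau$,

$$
|\hat\theta_n(\boldsymbol\tau)-\theta(\boldsymbol\tau)|\le CJ_{\boldsymbol\tau}(\hat{\boldsymbol p}(\hat{\boldsymbol x}))\le C\Delta(\boldsymbol\tau,v_n).\tag{5.7}
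$$

The error never exceeds 1, and $\Delta(\boldsymbol\tau,v_n)\ge v_n$. This takes care of $\Omega_n^c$ and of $n<n_0(d)$, and proves (i).

Suppose that two laws are at total variation distance $q$ and that their parameters differ by $\delta$. Le Cam's two-point bound [21] states that every estimator has mean absolute error at least $\delta(1-q)/2$ under one of them. Lemma 5.2 with $v=1/n$ now gives (ii), and with $v=0$ it gives (iii). □

## 6. Proofs of Theorems 4.2 and 4.3

Under (4.1), we have $\mathcal R_i=\bar G_i(\mathcal G_i)\cup\{0\}$, where

$$
\mathcal G_i=\{z\in\mathbb R:s_iz+\mu_i\in\mathbb Z\}.
$$

Under $\mathbb P$ these grids are independent. An interval $I$ meets $\mathcal G_i$ with probability

$$
\mathbb P(I\cap\mathcal G_i\ne\emptyset)\le\min(1,2B|I|),\tag{6.1}
$$

where $|I|$ is its length. The next lemma is a converse. It adapts the second moment method of inhomogeneous Diophantine approximation [8, Chapter VII].

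**Lemma 6.1.** *For $i\in S$, let $y_{i,1}<\dots<y_{i,N+1}$ and $I_{i,j}=[y_{i,j},y_{i,j+1})$. Put*

$$
\Sigma=\sum_{j=1}^N\prod_{i\in S}\min(1,B|I_{i,j}|).
$$

*With $\mathbb P$-probability at least $1-C(d,B)\Sigma^{-1/2}$, there is a $j$ such that $I_{i,j}$ meets $\mathcal G_i$ for every $i\in S$.*

**Proof.** We may assume that $\Sigma\ge1$. Let $\phi_{i,j}$ be the fractional part of $-\mu_i-s_iy_{i,j}$. It is uniform on $[0,1)$ and independent of $s_i$. Define

$$
A_{i,j}=\{\phi_{i,j}<\min(1,B|I_{i,j}|)\},\qquad A_j=\bigcap_{i\in S}A_{i,j}.
$$

On $A_{i,j}$, the grid point $y_{i,j}+\phi_{i,j}/s_i$ lies in $I_{i,j}$. The count $Z=\sum_j1_{A_j}$ has mean $\Sigma$.

Put $D=\Sigma^{1/2}$. Call $j$ and $j'$ *distant* if $|y_{i,j}-y_{i,j'}|>D$ for all $i\in S$. In that case $s_i(y_{i,j}-y_{i,j'})$, taken modulo 1, has a density bounded by $1+1/(BD)$. The same bound holds for the conditional density of $\phi_{i,j'}$ given $\phi_{i,j}$. Hence

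$$
\mathbb P(A_j\cap A_{j'})\le\Big(1+\frac1{BD}\Big)^d\,\mathbb P(A_j)\,\mathbb P(A_{j'}).
$$

Now fix $i$ and $j$. The window $[y_{i,j}-D,y_{i,j}+D]$ contains at most $4BD+1$ points of $\mathcal G_i$. The intervals $I_{i,j'}$ that start in this window are disjoint, and all but at most one of them lie inside it. So at most $4BD+2$ of them meet $\mathcal G_i$. It follows that at most $d(4BD+2)$ of the events $A_{j'}$ with $j'$ not distant from $j$ can occur together. Therefore

$$
\int Z^2\,d\mathbb P\le\Big(1+\frac1{BD}\Big)^d\Sigma^2+d(4BD+2)\Sigma\le\Sigma^2+C\Sigma^{3/2}.
$$

Chebyshev's inequality gives $\mathbb P(Z=0)\le C\Sigma^{-1/2}$. □

Let $Q_i(\lambda)=G_i^{\leftarrow}(1-e^{-\lambda})$. Because $G_i$ is continuous, $Q_i$ is strictly increasing and $\bar G_i(Q_i(\lambda))=e^{-\lambda}$. Given $\boldsymbol\tau\in\mathbb S$ with support $S$, and $\epsilon>0$, we shall apply Lemma 6.1 to

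$$
y_{i,j}=Q_i(j\epsilon-\ln\tau_i),\qquad i\in S.\tag{6.2}
$$

If all the $I_{i,j}$ meet their grids, there is $\boldsymbol p\in\mathcal R$ with $\tau_ie^{-(j+1)\epsilon}\le p_i\le\tau_ie^{-j\epsilon}$ for every $i$. By (2.1), this vector satisfies

$$
e^{-(j+1)\epsilon}\le|\boldsymbol p|\le e^{-j\epsilon},\qquad\left|\frac{\boldsymbol p}{|\boldsymbol p|}-\boldsymbol\tau\right|\le2\epsilon.\tag{6.3}
$$

**Proof of Theorem 4.2.** There are finitely many sets $S$, and countably many boxes cover the parameter space modulo integer shifts of $\boldsymbol\mu$. We may therefore fix $S$ and $\mathcal B$.

Put $q_i(\lambda)=a_{\lfloor e^\lambda\rfloor,i}$. By the quantile form of the domain of attraction condition [10, Theorems 1.1.2 and 1.1.3], there is a continuous, strictly increasing function $D_i$ such that

$$
\frac{Q_i(\lambda+y')-Q_i(\lambda+y)}{q_i(\lambda)}\to D_i(y')-D_i(y)\qquad\text{as }\lambda\to\infty.
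$$

By monotonicity, the convergence is locally uniform in $(y,y')$. In particular, $q_i(\lambda+y)\asymp q_i(\lambda)$ for bounded $y$. It follows that, for any fixed $\epsilon>0$ and $y_i<y_i'$, the three expressions

$$
\sum_j\prod_{i\in S}\min\big(1,Q_i(j\epsilon+y_i')-Q_i(j\epsilon+y_i)\big),\qquad
\int^\infty\prod_{i\in S}\min(1,q_i(\lambda))\,d\lambda,\qquad
\sum_n\frac1n\prod_{i\in S}\min(1,a_{n,i})\tag{6.4}
$$

converge or diverge together.

Suppose that they diverge. Fix $\boldsymbol\tau$ with support $S$, a rational $\epsilon>0$ and an integer $j_0\ge1$. Apply Lemma 6.1 to the intervals given by (6.2) with $j_0\le j\le N$, and let $N\to\infty$. Almost surely, (6.3) holds for some $j\ge j_0$. Since $\epsilon$ and $j_0$ range over countable sets, $\boldsymbol\tau$ is almost surely resolvable.

This holds simultaneously for a countable dense subset of the closed face of $\mathbb S$ spanned by $S$. The functions $\Delta(\cdot,v_n)$ are 1-Lipschitz, so they tend to zero uniformly on that face. Theorem 4.1(i) gives (i).

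Suppose that the expressions in (6.4) converge. By (6.1) and the Borel–Cantelli lemma, the following holds almost surely for every integer $L\ge1$: there are only finitely many $j$ such that $[Q_i(j),Q_i(j+L)]$ meets $\mathcal G_i$ for all $i\in S$.

If some $\boldsymbol\tau$ with $\tau_i>0$ on $S$ were resolvable, there would be an $L$ and infinitely many $j$ for which some $\boldsymbol p\in\mathcal R$ has $e^{-j-L}<p_i<e^{-j}$ for all $i\in S$. This has just been excluded. Theorem 4.1(iii) gives (ii). □

**Lemma 6.2.** *Under the assumptions of Theorem 4.3, let $T$ be a compact set of interior directions. For every exponent $\rho\in(0,1]$ there is $C$ such that, for $A\ge1$, $n\ge n_0(A)$ and $\boldsymbol\tau\in T$,*

$$
\mathbb P\big(\Delta(\boldsymbol\tau,v_n)>3A\varepsilon_n\big)\le CA^{-1/2},\qquad
\mathbb P\big(\Delta(\boldsymbol\tau,1/n)<\varepsilon_n/A\big)\le CA^{-1}.
$$

**Proof.** The assumption on the hazard rates gives $Q_i'(\lambda)\asymp\lambda^{1/\beta-1}$ for large $\lambda$. Put

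$$
V(L)=\int_1^L\lambda^{d/\beta-d}\,d\lambda.
$$

In both cases of the theorem, $\varepsilon_n^{d-1}V(\ln n)\asymp1$.

For the first bound, let $\epsilon=A\varepsilon_n$ and $\lambda_0=\rho^{-1}\ln(1/\epsilon)$. Use (6.2) for those $j$ with $j\epsilon\ge\lambda_0$ and $(j+1)\epsilon\le\ln(1/v_n)$. If the intervals meet their grids for one such $j$, then (6.3) gives $\Delta(\boldsymbol\tau,v_n)\le3\epsilon$.

We have $|I_{i,j}|\asymp\epsilon(j\epsilon)^{1/\beta-1}$, and these lengths tend to zero uniformly. This is clear for $\beta\ge1$. For $\beta<1$, they are at most $CA(\ln n)^{-1/((d-1)\beta)}$. Since $\lambda_0=O(\ln\ln n)$, we get for large $n$

$$
\Sigma\asymp\epsilon^{d-1}\{V(\ln(1/v_n))-V(\lambda_0)\}\asymp\epsilon^{d-1}V(\ln n)\asymp A^{d-1}.
$$

The implied constants do not depend on $A$. Lemma 6.1 gives the first bound.

For the second, let $\epsilon=\varepsilon_n/A$. If $\Delta(\boldsymbol\tau,1/n)<\epsilon$, then some $\boldsymbol p\in\mathcal R$ satisfies

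$$
1/n\le|\boldsymbol p|\le\epsilon^{1/\rho},\qquad\big|\ln\big(p_i/(\tau_i|\boldsymbol p|)\big)\big|\le C\epsilon\quad\text{for all }i.
$$

Take $j=\lfloor\epsilon^{-1}\ln(1/|\boldsymbol p|)\rfloor$. For a suitable $C'$, each of the intervals

$$
\big[Q_i(j\epsilon-\ln\tau_i-C'\epsilon),\ Q_i(j\epsilon-\ln\tau_i+C'\epsilon)\big]
$$

meets its grid. By (6.1), for a given $j$ this has probability at most $C\epsilon^d(j\epsilon)^{d/\beta-d}$. Summing over the possible values of $j$ gives at most $C\epsilon^{d-1}V(\ln n)\le CA^{1-d}$. □

**Proof of Theorem 4.3.** Lemma 5.2 and the two-point bound give

$$
R_{n,k}(\boldsymbol\tau)\ge c\,\Delta(\boldsymbol\tau,1/n)^k.
$$

The lower bound now follows from Lemma 6.2 with $A$ large. For $k=1$, the upper bound follows in the same way from Theorem 4.1(i).

Let $k\ge2$. In the hyperplane $\{\boldsymbol z:\sum_iz_i=0\}$, choose nodes $\boldsymbol z_1,\dots,\boldsymbol z_N$ at which interpolation by polynomials of degree less than $k$ is uniquely solvable. By continuity there is $c_0>0$ with the following property. Whenever $\boldsymbol z_1',\dots,\boldsymbol z_N'$ lie in the hyperplane and $|\boldsymbol z'_j-\boldsymbol z_j|\le c_0$, there are weights $\omega_j$, bounded by $C$, such that

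$$
f(\boldsymbol0)=\sum_j\omega_jf(\boldsymbol z_j')
$$

for every polynomial $f$ of degree less than $k$.

Put $h=3(2d+2)A\varepsilon_n/c_0$. Run the estimator of Section 3 at each direction $\boldsymbol\tau+h\boldsymbol z_j$, with the exponent $\rho/k$ in place of $\rho$. Let $\hat\theta_j$ be the estimates and $\hat{\boldsymbol p}_j$ the selected vectors of exceedance frequencies. Apply Lemma 6.2 and (5.2) with the exponent $\rho/k$. Outside a set of parameters of measure at most $CNA^{-1/2}$, we have on $\Omega_n$

$$
\frac{\hat{\boldsymbol p}_j}{|\hat{\boldsymbol p}_j|}=\boldsymbol\tau+h\boldsymbol z_j',\qquad|\boldsymbol z_j'-\boldsymbol z_j|\le c_0,\qquad|\hat{\boldsymbol p}_j|^\rho\le(c_0h)^k.
$$

By (5.1), $\hat\theta_j=\theta(\boldsymbol\tau+h\boldsymbol z_j')+O(h^k)$. The $\boldsymbol z_j'$ are observed, and so the weights can be computed from the data. Taylor's formula gives

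$$
\Big|\sum_j\omega_j\hat\theta_j-\theta(\boldsymbol\tau)\Big|\le Ch^k,
$$

uniformly over $\mathcal P_k$. Truncate this estimator to $[0,1]$, and set it equal to 1 if some $|\boldsymbol z_j'-\boldsymbol z_j|$ exceeds $c_0$. Its risk is at most $C(h^k+v_n)$, and $v_n=o(\varepsilon_n^k)$. Choosing $A$ large completes the proof. □

## 7. Discussion

Rounding does not affect the identifiability of a univariate extremal index when the tail is unbounded. In several dimensions, identifiability depends on whether the marginal grids come close to every relative position at arbitrarily high levels. Condition (1.2) guarantees this by making each grid fine. Theorem 4.2 shows that, for almost all locations and scales, the much weaker condition (1.3) is necessary and sufficient.

Our asymptotics keep the unit of measurement fixed. When the unit is small compared with the spread of the observed extremes, $\Delta$ is small as well, although it may stop decreasing. The quantity $J_{\boldsymbol\tau}(\hat{\boldsymbol p}(\hat{\boldsymbol x}))$ in (5.7) is observable and indicates the resolution that a given sample achieves.

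Two questions remain open. First, the bounds of Theorem 4.1 differ by a polynomial change in the sample size. This does not affect logarithmic rates, but it leaves the optimal exponent for rounded Pareto-type margins undetermined. Second, Theorem 4.3 is pointwise in $\boldsymbol\tau$. We have obtained the exact uniform rate only for the geometric tails of Theorem 4.4(ii).

## Appendix A. Proofs of Proposition 2.1 and Theorem 4.4

**Proof of Proposition 2.1.** Suppose that $r_j\to\infty$ and $r_j\boldsymbol p(\boldsymbol x_j)\to\boldsymbol\sigma$. Property 1 and (1.1) give

$$
P(\boldsymbol Y_t\le\boldsymbol x_j\text{ for }1\le t\le r_j)\to e^{-\ell(\boldsymbol\sigma)},\qquad
r_jP(\boldsymbol Y_1\not\le\boldsymbol x_j)\to\tilde\ell(\boldsymbol\sigma).
$$

For a resolvable $\boldsymbol\tau$, apply this to the vectors $\boldsymbol p_j$ of Definition 2.1, with $r_j=\lceil1/|\boldsymbol p_j|\rceil$. Under (1.2), every $\boldsymbol\sigma$ admits thresholds with $j\boldsymbol p(\boldsymbol x_j)\to\boldsymbol\sigma$. With $r_j=j$, the two limits are those that define the extremal index function in [20]. □

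We need a quantitative form of Kronecker's theorem. Results of this kind are well known (see, e.g., [3]), and we include a short Fourier proof. Here $\|\cdot\|$ is the Euclidean norm.

**Lemma A.1.** *There is $R=R(d)$ with the following property. Let $\boldsymbol\omega\in\mathbb R^d$ and $\delta,\eta>0$ satisfy $|\boldsymbol h\cdot\boldsymbol\omega|\ge\eta$ for all $\boldsymbol h\in\mathbb Z^d$ with $0<\|\boldsymbol h\|\le1/\delta$. Then, for every $\boldsymbol z\in\mathbb R^d$, there are $t\in\mathbb R$ and $\boldsymbol x\in\mathbb Z^d$ with*

$$
|t|\le R/\eta,\qquad\|\boldsymbol z+t\boldsymbol\omega-\boldsymbol x\|\le R\delta.
$$

**Proof.** Let $\varphi$ be a nonzero real Schwartz function on $\mathbb R^{d+1}$ whose Fourier transform is supported in the open ball of radius $1/2$. Put $f(\boldsymbol y)=(R^2-\|\boldsymbol y\|^2)\varphi(\boldsymbol y)^2$, with $R$ so large that $\int f>0$. The transform $\hat f$ is supported in the open unit ball. Poisson summation gives

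$$
\sum_{\boldsymbol x\in\mathbb Z^d}\int f\Big(\frac{\boldsymbol z+t\boldsymbol\omega-\boldsymbol x}{\delta},\eta t\Big)dt
=\frac{\delta^d}{\eta}\sum_{\boldsymbol h\in\mathbb Z^d}e^{2\pi\mathrm i\boldsymbol h\cdot\boldsymbol z}\hat f\Big(\delta\boldsymbol h,-\frac{\boldsymbol h\cdot\boldsymbol\omega}{\eta}\Big)
=\frac{\delta^d}{\eta}\int f>0.
$$

One of the integrands is therefore positive somewhere. Its argument then has norm less than $R$. □

**Proof of Theorem 4.4.** By Theorem 4.1 and Proposition 2.1, $\theta$ is identifiable on all of $\mathbb S$ if and only if every interior direction is resolvable. In that case $\Delta(\cdot,v_n)\to0$ uniformly on $\mathbb S$, which gives the last assertion of the theorem.

*Part (i).* For an interior $\boldsymbol\tau$, put $z_i=s_i\ln(c_i/\tau_i)$. As $x_i\to\infty$, we have for any $\lambda$

$$
\ln\frac{\bar F_i(x_i)}{\tau_ie^{-\lambda}}=\frac{z_i+\lambda s_i-x_i}{s_i}+o(1).\tag{A.1}
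$$

Thus $\boldsymbol\tau$ is resolvable if and only if the distance from $\boldsymbol z+\lambda\boldsymbol s$ to $\mathbb Z^d$ has lower limit zero as $\lambda\to\infty$. If the $s_i$ are linearly independent over $\mathbb Q$, this follows from Lemma A.1, applied at starting points far along the line.

If instead $\boldsymbol h\cdot\boldsymbol s=0$ for some nonzero $\boldsymbol h\in\mathbb Z^d$, then resolvability forces $\boldsymbol h\cdot\boldsymbol z\in\mathbb Z$. But $\boldsymbol h\cdot\boldsymbol z$ is a continuous, nonconstant function of the interior direction $\boldsymbol\tau$, so this fails for some $\boldsymbol\tau$.

*Part (ii).* Consider the $\boldsymbol p\in\mathcal R$ with $1/n\le|\boldsymbol p|\le c_0$ and $\min_ip_i\ge|\boldsymbol p|/(4d)$, where $c_0$ is a small constant. There are $O(\ln n)$ of them: $x_1$ takes $O(\ln n)$ values, and each leaves $O(1)$ choices for the other components.

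The set $\{\boldsymbol\tau\in\mathbb S:\min_i\tau_i\ge1/(2d)\}$ has positive $(d-1)$-dimensional volume. It therefore contains a point at distance at least $c(\ln n)^{-1/(d-1)}$ from the directions of all these vectors. At that point, $J_{\boldsymbol\tau}$ is bounded below by a constant on all other $\boldsymbol p\in\mathcal R$ with $|\boldsymbol p|\ge1/n$. Theorem 4.1(ii) gives the lower bound.

For the upper bound, let $L=\ln(1/v_n)$ and $\delta=AL^{-1/(d-1)}$. By (4.2), Lemma A.1 applies to $\boldsymbol\omega=\boldsymbol s$ with $\eta=c\delta^{d-1}$. For $A$ large we have $R/\eta\le L/4$. Starting from $\boldsymbol z+L\boldsymbol s/2$, we find $\lambda\in[L/4,3L/4]$ and $\boldsymbol x\in\mathbb Z^d$ with $\|\boldsymbol z+\lambda\boldsymbol s-\boldsymbol x\|\le R\delta$.

The $z_i$ are bounded below uniformly in $\boldsymbol\tau$. Hence $x_i\ge cL$, and the remainder in (A.1) is $O(1/L)=O(\delta)$. It follows that $\Delta(\boldsymbol\tau,v_n)\le C\delta$ for all interior $\boldsymbol\tau$, and by continuity on all of $\mathbb S$. Theorem 4.1(i) completes the proof of (ii).

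*Part (iii).* Suppose that $m_i=m_j$ for some $i\ne j$. Ratios of consecutive Poisson tail probabilities tend to zero, so an interior resolvable direction must have $\tau_i=\tau_j$. This proves necessity.

Now suppose that the numbers $b_i=\ln m_i$ are distinct, and fix an interior $\boldsymbol\tau$. Along the integers,

$$
P(Y_{1,i}\ge x)\sim e^{-\Lambda_i(x)},\qquad\Lambda_i(x)=\ln x!-b_ix+m_i.
$$

Extend $\Lambda_i$ to real $x>0$ by the gamma function. Then $\Lambda_i'(x)=\ln x-b_i+O(1/x)$ and $\Lambda_i''(x)=O(1/x)$.

Let $W$ be the inverse of $w\mapsto w+\ln(w-1)$, and put $g=1/W$. For large $\lambda$, let $z_i$ solve $\Lambda_i(z_i)=\lambda-\ln\tau_i$. Stirling's formula gives $\lambda=z_i(\ln z_i-b_i-1)+O(\ln z_i)$. Consequently $z_i\sim\lambda/\ln\lambda$ and

$$
\Lambda_i'(z_i)=1/\omega_i+O(\lambda^{-1/2}),\qquad\text{where }\omega_i=g(\ln\lambda-b_i).\tag{A.2}
$$

We claim that, for every large $L$, there is $\lambda$ with $\ln\lambda\in[L,2L]$ such that

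$$
|\boldsymbol h\cdot\boldsymbol\omega|\ge cL^{-3d^2-d}\qquad\text{for all }\boldsymbol h\in\mathbb Z^d\text{ with }0<\|\boldsymbol h\|\le L^2.\tag{A.3}
$$

Given (A.3), Lemma A.1 provides $t=O(L^{3d^2+d})$ and integers $x_i=z_i+t\omega_i+O(L^{-2})$. Since $\lambda\ge e^L$ and $1/\omega_i=O(L)$, Taylor's formula and (A.2) give

$$
\Lambda_i(x_i)=\lambda+t-\ln\tau_i+o(1).
$$

The vector $(P(Y_{1,i}\ge x_i))_{i\le d}$ belongs to $\mathcal R$. As $L\to\infty$ it tends to zero and its direction tends to $\boldsymbol\tau$, so $\boldsymbol\tau$ is resolvable.

It remains to prove (A.3). We have $g(y)\sim1/y$ and $g'=-g^2+g^3$. By induction, $g^{(j)}(y)\sim(-1)^jj!\,y^{-j-1}$ for every $j$. For $\boldsymbol h\ne\boldsymbol0$ and $y\in[1,2]$, define

$$
\psi_{\boldsymbol h}(y)=\sum_ih_ig(Ly-b_i),\qquad e_j=\sum_ih_ib_i^j,\qquad M_{\boldsymbol h}=\max_{0\le j<d}|e_j|L^{-j-1}.
$$

The Vandermonde matrix of the $b_i$ is invertible, so $M_{\boldsymbol h}\ge c\|\boldsymbol h\|L^{-d}$. Expand in the $b_i$ to order $d-1$. For $0\le l\le d$, the remainder in $\psi_{\boldsymbol h}^{(l)}$ is $O(\|\boldsymbol h\|L^{-d-1})=o(M_{\boldsymbol h})$. Hence, uniformly in $\boldsymbol h$ and $y$,

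$$
\psi_{\boldsymbol h}^{(l)}(y)=\frac{\mathrm d^l}{\mathrm dy^l}\sum_{j=0}^{d-1}e_jL^{-j-1}y^{-j-1}+o(M_{\boldsymbol h}).
$$

The Wronskian of $y^{-1},\dots,y^{-d}$ does not vanish on $[1,2]$. For large $L$, it follows that everywhere on $[1,2]$

$$
\max_{0\le l<d}|\psi_{\boldsymbol h}^{(l)}|\ge cM_{\boldsymbol h},\qquad\max_{0\le l\le d}|\psi_{\boldsymbol h}^{(l)}|\le CM_{\boldsymbol h}.
$$

We can thus split $[1,2]$ into a bounded number of intervals, on each of which one fixed derivative of order $0\le l<d$ is at least $cM_{\boldsymbol h}/2$ in absolute value.

The sublevel set estimate [7, Section 2] states that if $|f^{(l)}|\ge1$ on an interval, with $l\ge1$, then the part of that interval where $|f|\le\epsilon$ has measure at most $C_l\epsilon^{1/l}$. For large $L$, the set

$$
\{y\in[1,2]:|\psi_{\boldsymbol h}(y)|\le L^{-3d^2}M_{\boldsymbol h}\}
$$

therefore has measure at most $CL^{-3d}$. There are $O(L^{2d})$ vectors $\boldsymbol h$ in (A.3), so some $y\in[1,2]$ avoids all these sets. Taking $\lambda=e^{Ly}$ proves (A.3). □
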